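# Functional predictor selection under an arbitrary covariance operator: a smoothed analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees of optimal rates for sparse scalar-on-function regression in polynomial time restrict the dependence between the predictors. We remove this restriction for typical coefficients. The covariance operator, the set of $s$ active predictors and the shapes of their coefficient functions are arbitrary. Each coefficient function is multiplied by one random number, for example one that is uniform on $[0.99,1]$. With $n$ subjects and polynomially many predictors, we construct a polynomial-time estimator that keeps $s\,n^{o(1)}$ predictors and attains the minimax prediction rate up to a factor $n^{o(1)}$. It recovers the active set when omitting an active predictor costs more than this error. For scalar predictors, it gives the rate $s\,n^{-1+o(1)}$ for every design and every support, from a single response vector. In the same model, the error of the functional group LASSO can be of order $n^{-1/2}$ or larger for every tuning.

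**Keywords:** functional predictor selection, group sparsity, arbitrary design, smoothed analysis, oracle property

## 1 Introduction

In multivariate functional regression, a scalar response is related to $p$ curves, of which only a few are relevant. Mahzarnia and Song (2021) proposed a group LASSO and a group Elastic Net for this problem in general Hilbert spaces. Their consistency theorem concerns fixed $p$ and, like that of Bach (2008), assumes an irrepresentable condition. Their motivating predictors are the fMRI signals of 116 brain regions. Such signals are strongly dependent, so one would like a guarantee that holds whatever the dependence is.

For scalar predictors, exhaustive search has prediction error of order $s\log p/n$ for every design, but it visits about $p^s$ models. The LASSO matches this rate under a restricted eigenvalue condition (Bickel et al., 2009). Without one, it can be held to the rate $n^{-1/2}$ (Dalalyan et al., 2017; Zhang et al., 2017).

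There are also computational obstructions (Zhang et al., 2014; Lin et al., 2026). In particular, Foster et al. (2015) showed under a standard complexity hypothesis that, for every fixed $c>0$, no efficient method always finds a good fit with $s\,2^{\log^{1-c}p}$ predictors. This is so even when $s$ predictors fit exactly.

The functional literature accordingly restricts the design. Koltchinskii and Yuan (2010), Roche (2019) and Wang et al. (2020) use versions of the restricted eigenvalue condition. Guo et al. (2023) reach the minimax rate after selection under an irrepresentable condition. Wu et al. (2026) assume that functional groups do not cancel one another.

Preconditioning handles certain structured ill-conditioned designs (Kelner et al., 2021). Rank-aware methods avoid eigenvalue conditions in the noiseless case, but they need many response vectors (Davies and Eldar, 2012). The closest result to ours is that of Chandrasekaran et al. (2025). They treat every scalar design when the *support* is uniformly random, and obtain a rate of order $n^{-1/2}$ with almost no dependence on the size of the coefficients.

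We let the design, the support and the shapes of the coefficient functions all be chosen by an adversary. Only the amplitude of each coefficient function is perturbed, as in the smoothed analysis of Spielman and Teng (2004). This changes neither the active set nor the smoothness of any coefficient.

If the covariance eigenvalues of each single predictor decay like $k^{-\alpha}$, our estimator has prediction error

$$
s\,n^{-\alpha/(\alpha+1)+o(1)},
$$

with no condition on the cross-covariances. The exponent cannot be improved, even for independent predictors and a known active set. To our knowledge, the corresponding result is new for ordinary sparse linear regression as well. The number of predictors kept is below the level that Foster et al. (2015) rule out for worst-case coefficients.

Section 2 fixes notation and Section 3 describes the model. Section 4 constructs the estimator. Section 5 states the main results, and Section 6 compares them with lower bounds. Section 7 concludes. All proofs are in the appendix.

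## 2 Preliminary and notation

Let $\mathcal H^1,\dots,\mathcal H^p$ be separable Hilbert spaces with product $\mathcal H$. For a centered random element $X=(X^1,\dots,X^p)$ with covariance operator $\Gamma$, write $\|h\|_\Gamma^2=E\langle X,h\rangle^2$. The covariance operator of $X^j$ is $\Gamma_{jj}$.

The symbol $\preceq$ is the semidefinite order. For a positive definite matrix $\Sigma$, put $|v|_\Sigma^2=v^\top\Sigma^{-1}v$. A *list* of predictors may contain repetitions, which are counted in its length and in sums over it. A *matrix operation* is a sum, product, inverse, square root, exponential or eigendecomposition of $n\times n$ matrices, in real arithmetic.

We use three published inequalities.

**(I1)** Golden–Thompson. For symmetric matrices, $\operatorname{tr}e^{M+A}\le\operatorname{tr}(e^Me^A)$.

**(I2)** Hsu et al. (2012). Suppose $Ee^{u^\top\epsilon}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. For $H\succeq0$ and $x>0$, with probability at least $1-e^{-x}$,

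$$
\epsilon^\top H\epsilon\le\sigma^2(2\operatorname{tr}H+3x\|H\|).
$$

**(I3)** Koltchinskii and Lounici (2017). There is an absolute $c>0$ with the following property. Let $\hat C$ be the empirical second moment operator of $n$ independent centered Gaussian elements with covariance $C$. If $\|C\|\le1$, $x\ge1$ and $\operatorname{tr}C+x\le cn$, then $\|\hat C-C\|\le1/2$ with probability at least $1-e^{-x}$.

## 3 Model description

We observe

$$
Y_i=\sum_{j\in\mathcal A}\langle X_i^j,\beta^j\rangle+\epsilon_i,\qquad \beta^j=t_jb^j,\qquad i=1,\dots,n. \tag{1}
$$

The active set $\mathcal A$ has at most $s$ elements, and $\beta^j=0$ outside it. The *shapes* $b^j\in\mathcal H^j$ satisfy $0<\|b^j\|\le R$. The curves $X_i^j$, the set $\mathcal A$ and the shapes are fixed and otherwise arbitrary. Random curves are treated in Theorem 7.

**Assumption 1.** The *amplitudes* $t_j$ take values in $[0,1]$. Given the others, each has a density bounded by $1/\rho$.

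**Assumption 2.** The error vector is independent of the amplitudes, and $Ee^{u^\top\epsilon}\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^n$, where $\sigma>0$.

Independent amplitudes that are uniform on $[1-\rho,1]$ satisfy Assumption 1. The estimator uses the bounds $s,R,\sigma,\rho$, but not the law of the amplitudes. Smooth coefficients are covered by taking $\mathcal H^j$ to be a Sobolev space and replacing each curve by its representer.

## 4 Estimation: randomized forward selection

### 4.1 Gram representation

Put $y=(Y_1,\dots,Y_n)^\top$ and

$$
K_j=R^2\big(\langle X^j_i,X^j_{i'}\rangle\big)_{i,i'},\qquad v_j=\big(\langle X_i^j,b^j\rangle\big)_i,\qquad f=\sum_{j\in\mathcal A}t_jv_j .
$$

Then $y=f+\epsilon$, and $v_jv_j^\top\preceq K_j$ by the Cauchy–Schwarz inequality. Choose $r$ with

$$
r\ge\sigma,\qquad \sigma^2\max_j\operatorname{tr}\{K_j(K_j+r^2I)^{-1}\}\le r^2 . \tag{2}
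$$

This is the usual balance of bias and variance for ridge regression on *one* predictor, whose error is then $O(r^2/n)$.

For $\Sigma\succ0$, define the gain matrix, its standardized form and the score of predictor $j$ by

$$
G_j(\Sigma)=\Sigma^{-1}-(\Sigma+K_j)^{-1},\qquad A_j(\Sigma)=\Sigma^{1/2}G_j(\Sigma)\Sigma^{1/2},\qquad g_j(\Sigma)=\{y^\top G_j(\Sigma)y\}^{1/2}.
$$

Thus $g_j^2$ is the decrease in the ridge criterion $y^\top\Sigma^{-1}y$ when predictor $j$ is added. Note that $0\preceq A_j\preceq I$.

**Lemma 1.**

(a) *If $\Sigma\succeq\tau^2I$ and $\tau\ge r$, then $\sigma^2\operatorname{tr}G_j(\Sigma)\le r^2/\tau^2$.*

(b) *If $vv^\top\preceq K_j$, then $|v^\top\Sigma^{-1}y|\le(1+|v|_\Sigma^2)^{1/2}g_j(\Sigma)$.*

### 4.2 Balancing

The next lemma adjusts for a few predictors so that no direction is shared by many predictors. It is a regularized block form of the radial isotropic position of Forster (2002). The list is extracted by the potential method of Wigderson and Xiao (2008).

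**Lemma 2.** *Let $\Sigma_0\succ0$, $\nu\ge1$, $\ell\ge\max(1,\log n)$, and let $w$ be a probability vector. There are a matrix $\Omega$ and a list $T'$ of length $\lceil12\nu\ell\rceil$ such that*

$$
\Sigma_0\preceq\Omega\preceq4\Big(\Sigma_0+\sum_{j\in T'}K_j\Big),\qquad \sum_{j=1}^pw_jA_j(\Omega)\preceq\frac2\nu I .
$$

*They are found deterministically with $O\big(pn\log(2+\nu\|\Sigma_0^{-1}\|\max_j\|K_j\|)+p\nu\ell\big)$ matrix operations.*

### 4.3 Tuning

Fix a failure probability $\delta\in(0,1)$ and put $S=s/(\rho\delta)$. Choose

$$
D\ge\max\big\{D_0,\ n,\ p,\ S,\ s\max_j\|K_j\|^{1/2}/r\big\}, \tag{3}
$$

where $D_0$ is a large absolute constant. With $\ell=\log D$, define

$$
B=\exp\{\ell^{2/3}(\log\ell)^{1/3}\},\qquad N=\lceil(\ell/\log\ell)^{2/3}\rceil,\qquad Q=D^{1/N},
$$

$$
L=\lceil B^6S\rceil,\qquad \nu=6BL,\qquad \gamma=5\ell,\qquad \tau=Br,\qquad \tau_k=\tau Q^{N-k}.
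$$

The essential point is that $B=D^{o(1)}$. For $D_0$ large enough, $\ell$ exceeds every absolute constant used below, and

$$
N\le\ell,\qquad \ell^{10}Q^2\le B,\qquad L\le D^2,\qquad \ell^N\le\ell B,\qquad Q^{\ell/\log B}\le B. \tag{4}
$$

For a list $T$, let $\Sigma_k(T)=\tau_k^2I+\sum_{j\in T}K_j$.

### 4.4 Algorithm

A *draw* from a set $U$ at a matrix $\Sigma$ returns either some $j\in U$ or the symbol STOP. The probabilities are proportional to $\exp g_j(\Sigma)$ and $\exp(2\gamma)$, respectively. A *run* is a sequence of draws that ends at the first STOP or at the $L$-th draw, whichever comes first.

Start with the empty list $T=T_0$ and counters $F_1=\dots=F_p=0$. Round $k=1,\dots,N$ has three steps.

*Step 1 (Balancing).* Apply Lemma 2 to the matrix $\Sigma_k(T)$, with $w_j\propto B^{F_j}$. Append $T'$ to $T$. Call the resulting matrix $\Omega_k$, and write $A_j=A_j(\Omega_k)$.

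*Step 2 (Flagging).* Set $M=0$. Make a run at $\Omega_k$, with each draw taken from the current set

$$
U(M)=\{j:\operatorname{tr}(e^MA_j)\le n\}.
$$

Whenever $j$ is drawn, add $A_j$ to $M$. At the end of the run, *flag* every $j\notin U(M)$ and increase its counter $F_j$ by one.

*Step 3 (Forward selection).* Make a run from $\{1,\dots,p\}$, with each draw taken at the current $\Sigma_k(T)$. Append each drawn predictor to $T$. Call the resulting list $T_k$.

Let $c_j$ be the multiplicity of $j$ in $T_N$. The output is the ridge estimator

$$
\hat\beta^j=c_jR^2\sum_{i=1}^n\{\Sigma_N(T_N)^{-1}y\}_i\,X_i^j .
$$

Its vector of fitted values is denoted by $\hat f$.

The draws use the exponential mechanism of McSherry and Talwar (2007). Step 2 is modeled on private multiplicative weights (Hardt and Rothblum, 2010) in matrix form (Arora and Kale, 2007; Aaronson and Rothblum, 2019). The reweighting follows Clarkson (1995). Dwork et al. (2015) used stable choices to protect a sample during adaptive analysis. Here they protect the randomness of the amplitudes.

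## 5 Asymptotic results

A *history* is a possible sequence of outcomes of the draws. All lists, flags and matrices in the algorithm are determined by the curves and the history. The response affects only the probabilities of the histories.

**Lemma 3.** *Every history has the following properties.*

(a) *$F_j\le2\ell/\log B$ for all $j$, and $T_N$ has length at most $\ell^3B^7S$.*

(b) *$\Sigma_{k-1}(T_{k-1})\preceq Q^2\Omega_k$ and $\Omega_k\preceq4\Sigma_k(T_k)$.*

(c) *The gain matrices of all predictors drawn in round $k$ have sum at most $4\ell\,\Omega_k^{-1}$.*

(d) *Fix the first $k-1$ rounds and let $y=y_0+tv$. The probabilities $\kappa_\xi(t)$ of the outcomes $\xi$ of round $k$ are Lipschitz in $t$, and for almost every $t$,*

$$
\sum_\xi|\kappa_\xi'(t)|\le2\sqrt\ell\,|v|_{\Omega_k}.
$$

Call round $k$ *valid for $j$* if $j$ is flagged in that round or $g_j(\Omega_k)\le3\gamma$.

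Forward selection can miss an active predictor whose contribution is cancelled by other predictors. Such cancellation confines the amplitude to a short interval. That interval depends on earlier choices, which themselves depend on the amplitude. The next lemma controls this dependence.

**Lemma 4.** *Let $j\in\mathcal A$, fix $y_0\in\mathbb R^n$, and let $E_t$ average over the draws when $y=y_0+tv_j$. For every $1\le k\le N$,*

$$
\int_0^1E_t\Big[\,|v_j|_{\Omega_k}\,1\{\text{rounds }1,\dots,k\text{ are valid for }j\}\Big]dt\le3\ell^2B^4 .
$$

This leads to the main theorem.

**Theorem 5.** *In model (1), let Assumptions 1 and 2 hold, and choose $r$ and $D$ by (2) and (3). For all curves, active sets and shapes, the estimator uses $p(n+S)D^{o(1)}$ matrix operations and keeps at most $B^8S$ predictors. With probability at least $1-\delta$ over the amplitudes, errors and draws,*

$$
\frac1n\sum_{i=1}^n\langle X_i,\hat\beta-\beta\rangle^2\le\frac{B^8}{\rho\delta}\cdot\frac{s\,r^2}{n},
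\qquad
\sum_{j:c_j>0}\frac{\|\hat\beta^j\|^2}{c_j}\le B^6SR^2 .
$$

If each $\mathcal H^j$ has dimension at most $m$, then $r^2=m\sigma^2$ satisfies (2). Taking $\delta=1/\log n$ gives the following.

**Corollary 6.** *Suppose $\dim\mathcal H^j\le m$ and $\rho=n^{-o(1)}$, and let $p$ and $R\max_{i,j}\|X_i^j\|/\sigma$ be bounded by a power of $n$. For every design and support, the estimator runs in polynomial time, and with probability tending to one,*

$$
n^{-1}\|\hat f-f\|^2\le\sigma^2sm\,n^{-1+o(1)}.
$$

The case $m=1$ is ordinary sparse linear regression.

We now turn to random curves and to selection. Put $\eta^2=B^8Sr^2$ and $\mathcal T=\{j:c_j>0\}$. For $j\in\mathcal T$, let $e_j$ be the minimum of

$$
\sum_{i=1}^n(\hat f_i-\langle X_i,\theta\rangle)^2+\frac{r^2}{R^2}\|\theta\|^2
$$

over $\theta\in\mathcal H$ supported on $\mathcal T\setminus\{j\}$. Define $\hat{\mathcal A}=\{j\in\mathcal T:e_j>2\eta^2\}$. The cost of omitting an active predictor is

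$$
\Delta^2=\min_{j\in\mathcal A}\ \inf\big\{\|\beta-\theta\|_\Gamma^2:\ \theta^j=0,\ \theta\text{ has at most }B^8S\text{ nonzero components}\big\}.
$$

**Theorem 7.** *Fix $\sigma,R,C_0,c_0>0$ and $\alpha>1$. In addition to Assumptions 1 and 2, assume the following.*

1. *The $X_i$ are independent centered Gaussian elements with covariance $\Gamma$, independent of the amplitudes and errors.*
2. *For every $j$, the $k$-th eigenvalue of $\Gamma_{jj}$ is at most $C_0k^{-\alpha}$.*
3. *$p\le n^{C_0}$, $s\le n^{\alpha/(\alpha+1)-c_0}$ and $\rho=n^{-o(1)}$.*

*Take $\delta=1/\log n$, $D=n^{C_0+2}$ and $r^2=C_1n^{1/(\alpha+1)}$, where $C_1$ is large enough in terms of $\sigma,R,C_0,\alpha$. With probability tending to one, uniformly over $\Gamma$, $\mathcal A$ and the shapes, both of the following hold.*

(i) *$\|\hat\beta-\beta\|_\Gamma^2\le3\eta^2/n=s\,n^{-\alpha/(\alpha+1)+o(1)}$, and $|\mathcal T|\le s\,n^{o(1)}$.*

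(ii) *If $\Delta^2>13\eta^2/n$, then $\hat{\mathcal A}=\mathcal A$.*

Condition 2 concerns one predictor at a time. The cross-covariances are unrestricted, and $\Gamma$ need not be injective. No source condition is imposed on the shapes.

Part (ii) is the oracle property: any estimator refitted on $\hat{\mathcal A}$ then equals the one fitted on $\mathcal A$. Some separation is needed there, since otherwise the active set may not be identifiable. We do not claim that this threshold is the smallest possible.

## 6 Comparison with lower bounds

Perturbing the amplitudes does not improve the minimax rate. The usual hypercube argument (see Cai and Yuan, 2012, for one predictor) still applies.

**Proposition 8.** *Let the predictors be independent and Gaussian with eigenvalues $k^{-\alpha}$. Let the errors be independent $N(0,\sigma^2)$, let $|\mathcal A|=s$, and let the amplitudes lie in $[1/2,1]$. For every estimator $\tilde\beta$, even one that knows $\mathcal A$ and the amplitudes, there are shapes for which*

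$$
\|\tilde\beta-\beta\|_\Gamma^2\ge c\,s\,n^{-\alpha/(\alpha+1)}
$$

*with probability at least $1/7$. Here $c>0$ depends only on $\alpha,\sigma,R$.*

Nor does the perturbation repair the estimators of Mahzarnia and Song (2021), which minimize

$$
\frac1{2n}\sum_i(Y_i-\langle X_i,\theta\rangle)^2+\lambda_1\sum_j\|\theta^j\|+\lambda_2\sum_j\|\theta^j\|^2+\lambda_3\|\theta''\|^2. \tag{5}
$$

The example below is of the type used by Dalalyan et al. (2017) and Zhang et al. (2017).

**Proposition 9.** *There is a design with $p=n$, $s=2$ and standard normal errors such that, for all amplitudes in $[1/2,1]$, the following holds with probability tending to one. For all $\lambda_1,\lambda_2,\lambda_3\ge0$, every minimizer of (5) has in-sample mean squared error at least $n^{-1/2}/16$.*

The Gram matrices of this design have rank one. For independent uniform amplitudes, Theorem 5 therefore gives error $n^{-1+o(1)}$ on it.

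## 7 Conclusion

Once the amplitudes of the coefficient functions are slightly perturbed, the minimax exponent is attainable in polynomial time under any dependence between the predictors. Theorem 5 uses only Gram matrices, so it also covers sparse additive models in reproducing kernel Hilbert spaces.

The result concerns rates and computational complexity. The constants are far too large for data of ordinary size, and the tuning requires bounds on $s,R,\sigma$ and $\rho$. Whether the factor $B^8$ can be replaced by a power of $\log(np)$ remains open.

## Appendix

**Proof of Lemma 1.** We have $\operatorname{tr}G_j=\operatorname{tr}(\Sigma^{-1}A_j)\le\tau^{-2}\operatorname{tr}A_j$. By (2),

$$
\operatorname{tr}A_j=\operatorname{tr}\{K_j(\Sigma+K_j)^{-1}\}\le r^2/\sigma^2 .
$$

This proves (a). For (b), inversion reverses the semidefinite order, so

$$
G_j(\Sigma)\succeq\Sigma^{-1}-(\Sigma+vv^\top)^{-1}=\frac{\Sigma^{-1}vv^\top\Sigma^{-1}}{1+|v|_\Sigma^2}.
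$$

Evaluate both sides at $y$. ∎

**Proof of Lemma 2.** Define

$$
C_j(\Sigma)=\Sigma G_j(\Sigma)\Sigma=K_j-K_j(\Sigma+K_j)^{-1}K_j,\qquad \Phi(\Sigma)=\Sigma_0+\nu\sum_jw_jC_j(\Sigma).
$$

Each $C_j$ is increasing in $\Sigma$, and $0\preceq C_j\preceq K_j$. The iterates of $\Phi$ started at $\Sigma_0$ therefore increase and stay below $\Sigma_0+\nu\sum_jw_jK_j$.

Let $\Omega$ be the first iterate with $\Phi(\Omega)\preceq2\Omega$. Each earlier iteration at least doubles the determinant. Hence there are at most $n\log_2(1+\nu\|\Sigma_0^{-1}\|\max_j\|K_j\|)$ of them.

Write $A_j=A_j(\Omega)$ and $E_0=\Omega^{-1/2}\Sigma_0\Omega^{-1/2}\preceq I$. The relation $\Omega\preceq\Phi(\Omega)\preceq2\Omega$ becomes

$$
I\preceq E_0+\nu\sum_jw_jA_j\preceq2I .
$$

This gives the bound on $\sum_jw_jA_j$.

For $1\le j\le p$ put $E_j=E_0/\nu+A_j$. Then $0\preceq E_j\preceq2I$ and $\sum_jw_jE_j\succeq I/\nu$. Starting from $Z=0$, repeatedly choose the $j$ that maximizes $\operatorname{tr}(e^{-Z}E_j)$, append it to $T'$, and add $E_j$ to $Z$. The maximum is at least $\nu^{-1}\operatorname{tr}e^{-Z}$.

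Since $e^{-x}\le1-x/3$ on $[0,2]$, (I1) shows that each step multiplies $\operatorname{tr}e^{-Z}$ by at most $1-1/(3\nu)$. After $l=\lceil12\nu\ell\rceil$ steps,

$$
\lambda_{\min}(Z)\ge\frac l{3\nu}-\log n\ge\frac l{4\nu}.
$$

As $Z=(l/\nu)E_0+\sum_{j\in T'}A_j$ and $l\ge\nu$, we get $I\preceq4(E_0+\sum_{j\in T'}A_j)$. Multiply on both sides by $\Omega^{1/2}$ and use $C_j(\Omega)\preceq K_j$. ∎

**Proof of Lemma 3.** In Step 2 we have $e^{A_j}\preceq I+2A_j$. By (I1), drawing $j\in U(M)$ increases $\operatorname{tr}e^M$ by at most $2n$. Hence, throughout the run,

$$
\operatorname{tr}e^M\le3nL,\qquad M\preceq\log(3nL)\,I. \tag{6}
$$

(a) By Markov's inequality, Lemma 2 and (6), the flagged predictors have total weight at most

$$
\frac1n\operatorname{tr}\Big(e^M\sum_jw_jA_j\Big)\le\frac{6L}\nu=\frac1B .
$$

Thus $\sum_jB^{F_j}$ at most doubles in a round, and $B^{F_j}\le2^Np\le D^2$. The list has length at most $N(\lceil12\nu\ell\rceil+L)\le\ell^3B^7S$.

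(b) Use Lemma 2 and $\Sigma_{k-1}(T)\preceq Q^2\Sigma_k(T)$.

(c) The gain matrices drawn in Step 2 sum to $\Omega_k^{-1/2}M\Omega_k^{-1/2}$. Those drawn in Step 3 telescope. Their sum is at most the inverse of $\Sigma_k(T)$ at the start of that step, which is at most $4\Omega_k^{-1}$. Now use (6) and $\log(3nL)+4\le4\ell$.

(d) A score with gain matrix $G$ equals $\|G^{1/2}(y_0+tv)\|$. It is Lipschitz in $t$, and its squared derivative is at most $v^\top Gv$. The score $2\gamma$ of STOP is constant. There are finitely many possible scores, so all are differentiable at almost every $t$.

At such a $t$, the derivative $(\log\kappa_\xi)'$ is a sum with one term per draw. That term is the derivative of the chosen score minus its conditional mean given the preceding draws. These terms are martingale differences, so they are orthogonal. By (c),

$$
\Big(\sum_\xi|\kappa'_\xi|\Big)^2\le\sum_\xi\kappa_\xi\{(\log\kappa_\xi)'\}^2\le E\sum_{\text{drawn }G}v^\top Gv\le4\ell\,|v|^2_{\Omega_k}. \qquad∎
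$$

**Proof of Lemma 4.** Write $v=v_j$, $d_k=|v|_{\Omega_k}$ and $d_0=1$. Then

$$
d_k\le2Q\,d_{k-1}. \tag{7}
$$

For $k\ge2$ this is Lemma 3(b). For $k=1$ it follows from $\|v\|\le Dr\le\tau_0$.

The first $k-1$ rounds determine $d_k$ and the set

$$
I_k=\{t\in[0,1]:g_j(\Omega_k)\le3\gamma\text{ when }y=y_0+tv\}.
$$

This set is an interval, because the score is convex in $t$. On it, Lemma 1(b) gives

$$
|v^\top\Omega_k^{-1}y_0+td_k^2|\le3\gamma(1+d_k^2)^{1/2}.
$$

Using this when $d_k\ge1$, and $|I_k|\le1$ otherwise, we obtain

$$
d_k|I_k|\le9\gamma. \tag{8}
$$

For a nonnegative, compactly supported function $q$ of bounded variation, let $V(q)$ be the total variation of its distributional derivative $\partial q$. Because $q$ vanishes at infinity, $\|q\|_\infty\le V(q)/2$, and $V(q1_I)\le V(q)$ for every interval $I$.

The product rule reads $\partial(q\kappa_\xi)=\kappa_\xi\,\partial q+q\kappa_\xi'\,dt$. Together with $\sum_\xi\kappa_\xi=1$ and Lemma 3(d), it gives

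$$
\sum_\xi\Big\{V(q\kappa_\xi)+d_k\int q\kappa_\xi\Big\}\le V(q)+3\sqrt\ell\,d_k\int q. \tag{9}
$$

For a history $\omega$ of $k$ complete rounds, define

$$
q_\omega(t)=1_{[0,1]}(t)\,P_t(\omega)\,1\{\text{all its rounds are valid for }j\text{ at }t\},\qquad \Psi(\omega)=V(q_\omega)+d_k\int q_\omega .
$$

The empty history has $\Psi=3$. Fix a history $\omega$ of $k-1$ rounds and consider its continuations $\omega\xi$.

If $\xi$ flags $j$, then $q_{\omega\xi}=q_\omega\kappa_\xi$. By (9) and (7), these continuations have total $\Psi$ at most $6\sqrt\ell\,Q\,\Psi(\omega)$.

If $\xi$ does not flag $j$, then $q_{\omega\xi}=q_\omega1_{I_k}\kappa_\xi$. The interval $I_k$ does not depend on $\xi$, so (9) applies with $q=q_\omega1_{I_k}$. By (8), these continuations have total $\Psi$ at most

$$
V(q_\omega)+3\sqrt\ell\cdot9\gamma\cdot\tfrac12V(q_\omega)\le(1+14\gamma\sqrt\ell)\,\Psi(\omega).
$$

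Since $6\sqrt\ell+1+14\gamma\sqrt\ell\le\ell^2$, the two cases combine to

$$
\sum_\xi Q^{-F_j(\omega\xi)}\Psi(\omega\xi)\le\ell^2\,Q^{-F_j(\omega)}\Psi(\omega).
$$

By induction, $\sum_\omega Q^{-F_j(\omega)}\Psi(\omega)\le3\ell^{2k}$, where the sum runs over histories of $k$ rounds. The integral in the lemma equals $\sum_\omega d_k\int q_\omega$. By Lemma 3(a) and (4), it is at most

$$
3\ell^{2N}Q^{2\ell/\log B}\le3\ell^2B^4. \qquad∎
$$

**Proof of Theorem 5.** The operation count follows from Lemma 2 and the bound of $2NL$ draws. The size of the list is given by Lemma 3(a). Put $\Lambda=B^5S$. We define three events, each of probability at least $1-\delta/3$.

*1) The amplitudes.* Condition on $\epsilon$ and on the amplitudes other than $t_j$. By Assumptions 1 and 2 and Lemma 4,

$$
E\big[\,|v_j|_{\Omega_k}1\{\text{rounds }1,\dots,k\text{ are valid for }j\}\big]\le3\ell^2B^4/\rho .
$$

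By Markov's inequality, except with probability $3N\ell^2\delta/B\le\delta/3$, we have for all $k$

$$
\sum_{j\in\mathcal A}|v_j|_{\Omega_k}\,1\{\text{rounds }1,\dots,k\text{ are valid for }j\}\le\Lambda. \tag{10}
$$

*2) The draws.* A draw returns an option whose score is more than $\gamma$ below the largest with probability at most $pe^{-\gamma}$. Except with probability $2NLp\,D^{-5}\le\delta/3$, this never happens. Then every drawn predictor has score at least $\gamma$. Whenever STOP is drawn, every available predictor has score at most $3\gamma$.

*3) The errors.* Condition on the amplitudes, so that $f$ is fixed. There are at most $(p+1)^{2NL}$ complete histories. To each we attach the following $3N+1$ matrices:

- for each run, the sum $H$ of the gain matrices drawn in it;
- for each $\Sigma=\Sigma_k(T_k)$, the matrix $\Sigma^{-1}ff^\top\Sigma^{-1}$;
- the final smoother $W=I-\tau^2\Sigma_N(T_N)^{-1}$.

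This collection does not depend on $\epsilon$. By a union bound, (I2) holds for all its members with $x=\ell^3L$, except with probability $\delta/3$. Note that

$$
\sigma^2x/\tau^2\le\ell^3L/B^2\le\Lambda/\ell^6 .
$$

Lemmas 1(a) and 3(c) give $\sigma^2\operatorname{tr}H\le L/B^2$ and $\|H\|\le4\ell/\tau^2$. Also $\|\Sigma^{-1}f\|^2\le|f|^2_\Sigma/\tau^2$. Finally $\|W\|\le1$, and by (2) and Lemma 3(a),

$$
\sigma^2\operatorname{tr}W=\sigma^2\sum_{j\in T_N}\operatorname{tr}\{K_j\Sigma_N(T_N)^{-1}\}\le\ell^3B^7Sr^2 .
$$

On the third event, therefore,

$$
\epsilon^\top H\epsilon\le L,\qquad |f^\top\Sigma^{-1}\epsilon|\le\sqrt\Lambda\,|f|_\Sigma,\qquad \epsilon^\top W\epsilon\le3\ell^3B^7Sr^2. \tag{11}
$$

*4) Induction over the rounds.* On the three events, we show that rounds $1,\dots,k$ are valid for every $j$ and that

$$
|f|^2_{\Sigma_k(T_k)}\le\ell^2\Lambda. \tag{12}
$$

For $k=0$ this holds because $\|f\|\le Dr\le\tau_0$ by (3).

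Assume the claim for $k-1$, and let $H$ belong to either run of round $k$. By Lemma 3(b,c) and (4),

$$
f^\top Hf\le4\ell Q^2\cdot\ell^2\Lambda\le L .
$$

With (11), this gives $y^\top Hy\le4L$. A run without STOP would have $y^\top Hy\ge L\gamma^2>4L$. Both runs therefore end with STOP.

For Step 2, this means that every unflagged predictor has $g_j(\Omega_k)\le3\gamma$. So round $k$ is valid for every $j$, and (10) gives $\sum_{j\in\mathcal A}|v_j|_{\Omega_k}\le\Lambda$.

For Step 3, it means that $g_j(\Sigma)\le3\gamma$ for all $j$, where $\Sigma=\Sigma_k(T_k)\succeq\Omega_k/4$. We now use the usual inequality for greedy approximation (Barron et al., 2008). By Lemma 1(b),

$$
f^\top\Sigma^{-1}y\le\sum_{j\in\mathcal A}|v_j^\top\Sigma^{-1}y|\le3\gamma\sum_{j\in\mathcal A}(1+2|v_j|_{\Omega_k})\le9\gamma\Lambda .
$$

By (11), $|f|_\Sigma^2\le9\gamma\Lambda+\sqrt\Lambda\,|f|_\Sigma$. Hence $|f|_\Sigma^2\le(18\gamma+1)\Lambda\le\ell^2\Lambda$, which is (12).

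*5) The ridge fit.* Let $\Sigma=\Sigma_N(T_N)$. Then $\hat f=Wy$, so $\hat f-f=W\epsilon-\tau^2\Sigma^{-1}f$. By (11) and (12),

$$
\|\hat f-f\|^2\le2\epsilon^\top W\epsilon+2\tau^2|f|_\Sigma^2\le(6\ell^3+2\ell^2)B^7Sr^2\le B^8Sr^2 .
$$

The matrix $W\Sigma^{-1}$ is positive semidefinite and is bounded by both $\Sigma^{-1}$ and $W/\tau^2$. Therefore

$$
\sum_{j:c_j>0}\frac{\|\hat\beta^j\|^2}{c_jR^2}=y^\top W\Sigma^{-1}y\le2|f|_\Sigma^2+\frac{2\epsilon^\top W\epsilon}{\tau^2}\le B^6S. \qquad∎
$$

**Proof of Theorem 7.** Here $C$ denotes constants depending on $\sigma,R,C_0,\alpha$. Let $m=\lceil n^{1/(\alpha+1)}\rceil$. Let $\Pi_j$ project onto the orthogonal complement of the first $m$ eigenfunctions of $\Gamma_{jj}$. Then $E\|\Pi_jX^j\|^2\le Cm^2/n$.

*1) The tuning conditions.* Inequality (I2) extends to Gaussian series by a limit. Applied with $x=n$, it shows that with probability at least $1-2pe^{-n}$, for all $j$,

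$$
\sum_i\|\Pi_jX_i^j\|^2\le Cm^2,\qquad\sum_i\|X_i^j\|^2\le Cn .
$$

So $K_j$ is the sum of two positive semidefinite matrices, one of rank at most $m$ and one of trace at most $Cm^2$. It follows that

$$
\operatorname{tr}\{K_j(K_j+r^2I)^{-1}\}\le m+Cm^2/r^2 .
$$

Thus (2) holds for large $C_1$, and (3) holds for large $n$. Theorem 5 applies conditionally on the curves, with $B^8S=s\,n^{o(1)}$.

*2) Empirical and population norms.* Put $\lambda=r^2/(nR^2)$. For a list $U$ of length at most $B^8S+s$, let $\Gamma_U$ be the covariance of $X^U=(X^j)_{j\in U}$.

Bound $\Gamma_U(\Gamma_U+\lambda)^{-1}$ by $I$ on the first $m$ eigenfunctions of each block, and by $\Gamma_U/\lambda$ on their complement. Its trace is then $O(m|U|)=o(n)$. The logarithm of the number of lists is also $o(n)$.

Apply (I3) to $(\Gamma_U+\lambda)^{-1/2}X^U$ and take a union bound. With probability tending to one, for all such $U$ and all $h$,

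$$
nE\langle X^U,h\rangle^2\le2\sum_i\langle X_i^U,h\rangle^2+\frac{r^2}{R^2}\|h\|^2. \tag{13}
$$

*3) Prediction.* Let $U$ be $T_N$ followed by $\mathcal A$. Let $h$ have the entry $\hat\beta^j/c_j$ at each copy of $j$ in $T_N$, and the entries $-\beta^j$ on $\mathcal A$. Theorem 5 and (13) give

$$
n\|\hat\beta-\beta\|_\Gamma^2\le2\eta^2+r^2(B^6S+s)\le3\eta^2 .
$$

This proves (i).

*4) Selection.* Suppose $n\Delta^2>13\eta^2$. Then (i) forces $\mathcal A\subseteq\mathcal T$. For $j\in\mathcal T\setminus\mathcal A$, the choice $\theta=\beta$ shows that $e_j\le\eta^2+sr^2\le2\eta^2$. So $j\notin\hat{\mathcal A}$.

Now let $j\in\mathcal A$ and suppose $e_j\le2\eta^2$, with minimizer $\theta$. Apply (13) to the entries of $\theta$ followed by those of $-\beta$:

$$
n\|\theta-\beta\|_\Gamma^2\le4\sum_i(\hat f_i-\langle X_i,\theta\rangle)^2+4\eta^2+\frac{r^2}{R^2}\|\theta\|^2+sr^2\le4e_j+5\eta^2\le13\eta^2 .
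$$

This contradicts the definition of $\Delta$. Hence $\hat{\mathcal A}=\mathcal A$. ∎

**Proof of Proposition 8.** Let $\phi_{jk}$ be the eigenfunctions, and let $m=\lceil(4nR^2/\sigma^2)^{1/(\alpha+1)}\rceil$. Take

$$
b^j=Rm^{-1/2}\sum_{k=m+1}^{2m}\zeta_{jk}\phi_{jk},
$$

with independent uniform signs $\zeta_{jk}$. Two sign patterns that differ in one place give laws with Kullback–Leibler divergence at most $2nR^2m^{-\alpha-1}/\sigma^2\le1/2$.

By Pinsker's inequality, the sign of $\langle\tilde\beta^j,\phi_{jk}\rangle$ is wrong with probability at least $1/4$. So with probability at least $1/7$, at least one eighth of the $sm$ signs are wrong. Each wrong sign contributes at least $R^2(2m)^{-\alpha}/(4m)$ to the loss. Since this holds on average over the signs, it holds for some choice of them. ∎

**Proof of Proposition 9.** Let $u_1,\dots,u_n$ be orthogonal vectors of squared length $n$, and put $a=n^{-1/4}$. Define

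$$
x_1=u_1+au_2,\qquad x_2=-u_1+au_2,\qquad x_j=u_j\quad(j\ge3).
$$

Let $X_i^j\in L^2[0,1]$ be the constant curve with value $(x_j)_i$. Take $\mathcal A=\{1,2\}$ and $b^1=b^2=1$.

Replacing each $\theta^j$ by its mean preserves the fit and increases no penalty. So we may take the minimizer of (5) to consist of constants $\theta_j$. The variables $z_j=u_j^\top\epsilon/n$ are independent $N(0,1/n)$.

Suppose first that $\lambda_1+\lambda_2\le n^{-1/2}$. For $j\ge3$,

$$
|\theta_j|=\frac{(|z_j|-\lambda_1)_+}{1+2\lambda_2}\ge\tfrac13(|z_j|-n^{-1/2})_+ .
$$

The sum of the squares of these lower bounds converges in probability to a positive constant, which proves the claim in this case.

Now suppose that $\lambda_1+\lambda_2>n^{-1/2}$ and that the error is below $a^2/16$. With $h_j=\theta_j-t_j$, we have $(h_1-h_2)^2+a^2(h_1+h_2)^2<a^2/16$. Hence $|h_1+h_2|<1/4$ and $\theta_1,\theta_2>1/4$. Adding the two stationarity equations gives

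$$
2a\{z_2-a(h_1+h_2)\}=2\lambda_1+2\lambda_2(\theta_1+\theta_2)>n^{-1/2}.
$$

The left side is at most $2a|z_2|+n^{-1/2}/2$. This forces $|z_2|>n^{-1/4}/4$, an event whose probability tends to zero. ∎
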